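# ADDITIVE NONPARAMETRIC REGRESSION WITH A CONVEX LOSS: TWO EXCEPTIONAL LOSSES AND A MINIMAX CURSE OF FRACTIONALITY

Claude

*Autonomous unpublished manuscript*

We study pointwise estimation of one component of an additive regression function defined by a convex loss. The component has Hölder smoothness $r$ and the others have smoothness $s$. The covariate density is known and bounded away from zero and infinity on a cube. The error distribution satisfies curvature and moment conditions and may vary arbitrarily with the covariates. We prove that the one-dimensional rate is attainable for every $s>0$ if and only if the loss is quadratic or linear-exponential. For any other loss that is smooth apart from finitely many power singularities and meets a growth condition, the minimax exponent with three or more covariates is $\min\{r/(2r+1),\gamma s/(2s+1),s\}$, with an explicit $\gamma\in[1,2]$. For the $L_q$ loss with $1\le q<2$, we have $\gamma=q$ if the error densities are bounded, and $\gamma=1$ if no density is assumed.

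## 1. INTRODUCTION

The case for additive models is that each component can be estimated about as well as if the others were known. For the conditional mean, Stone (1985) obtained the one-dimensional rate. Linton (1997), Mammen, Linton, and Nielsen (1999), and Horowitz, Klemelä, and Mammen (2006) refined this into what is now called the oracle property. Horowitz and Lee (2005) and Lee, Mammen, and Park (2010) treated conditional quantiles, assuming smooth components and regular error densities. For the mean, van de Geer and Muro (2014) and Wahl (2014) allowed the other components to be rougher than the one of interest. In the notation of the abstract, Wahl showed that $s>r/(2r+1)$ suffices, and that less is needed when the covariate density is smooth. All of these conditions are sufficient ones, for a particular loss.

Linton (2001) raised the question of what the loss contributes. He replaced the average in marginal integration by an $L_q$ location and obtained, for small $q$, slower rates that depend on $q$. His rates belong to one estimator, however. They do not show whether there is a curse of fractionality that no estimator can escape, or which losses are free of it.

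In this paper we answer both questions. Let

$$Y=m_1(X_1)+\cdots+m_d(X_d)+\varepsilon, \tag{1}$$

where the conditional location of $\varepsilon$ under a convex loss $\varrho$ is zero. We take the covariate density to be known and bounded above and below on $[0,1]^d$. It may be uniform, so the difficulties that we find are not caused by dependence among the covariates. The error distribution obeys curvature and moment conditions, but it need not be continuous in $x$.

The first result covers every convex loss whose derivative takes both signs. The rate $n^{-r/(2r+1)}$ is attainable for all $s>0$ only for the quadratic loss and the linear-exponential (LINEX) losses discussed by Zellner (1986). These define exactly the translation-equivariant quasi-arithmetic means of Nagumo (1930). For them, marginal integration in its additive or multiplicative form (Linton and Nielsen, 1995) works. The new statement is that no method works for any other loss, however smooth the loss and the error densities are.

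The second result measures the damage. Let $d\ge3$, and let the loss be any other one that is smooth apart from finitely many power singularities and meets a growth condition. Write $\kappa$ for the lowest degree of a singularity of $\varrho'$, and $\nu\ge0$ for the Hölder order of the error distribution function. Then the minimax root mean squared error is $n^{-\rho+o(1)}$, where

$$\rho=\min\Big\{\frac r{2r+1},\ \frac{\gamma s}{2s+1},\ s\Big\},\qquad \gamma=\min\{2,\max\{1,\kappa+\nu\}\}. \tag{2}$$

When $\gamma>1$ and the first term is strictly the smallest, our estimator attains the one-dimensional rate exactly and has the leading stochastic term of the oracle.

Several ideas in the proofs have antecedents. Moment matching for nonsmooth functionals goes back to Lepski, Nemirovski, and Spokoiny (1999). Hiding a parameter in the correlation of two rough functions is the device of Robins, Tchetgen Tchetgen, Li, and van der Vaart (2009). Aronow and Lopatto (2026) match moments on small clusters of design points. Our matching on trees was suggested by the independence of subgraph counts proved by Erdős, Lovász, and Spencer (1979). A nuisance rate raised to the smoothness of a functional, as in the middle term of (2), occurs in Gaussian shift models (Koltchinskii and Zhilova, 2021). The difficulty here is that additivity and the location restriction must hold exactly at every $x$, with continuous components.

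## 2. ESTIMATION

We observe $n$ independent copies of $(X,Y)$ from (1), with $X\in[0,1]^d$ and $d\ge2$. Let $\psi$ be a nondecreasing version of $\varrho'$. We suppose throughout that $\psi$ takes both positive and negative values.

For $a>0$, let $\mathcal H^a(B)$ consist of the functions whose derivatives of order $0,\dots,\lceil a\rceil-1$ are bounded by $B$, the last being Hölder of order $a-\lceil a\rceil+1$ with constant $B$. Let $\mathcal M$ be the class of functions $m=\sum_jm_j$ with

$$m_1\in\mathcal H^r(B),\qquad \int_0^1m_1=0,\qquad m_2,\dots,m_d\in\mathcal H^s(B).$$

The target is $m_1(x_0)$, for a fixed $x_0\in(0,1)$. Our estimator has two steps. Fix a small $\eta>0$, and put

$$r_*=\min\{r,s\},\quad n_0=\lceil n/\log n\rceil,\quad J=\lceil n^{1/(2r_*+1)}\rceil,\quad \theta=n^{\eta-r_*/(2r_*+1)},\quad \delta=\theta\log n .$$

The first step looks for a fit whose residuals have location near zero on many product sets, in the spirit of Davies and Kovac (2001). Consider sets $Q=Q_1\times\cdots\times Q_d$ in which each $Q_j$ is a nonempty union of intervals with endpoints in $(nJ)^{-1}\mathbb Z$. Let $k(Q)$ be the total number of intervals and $|Q|$ the volume. Call $Q$ *admissible* if $k(Q)\le n^\eta J|Q|$.

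Let $\psi^*$ be $\psi$ truncated at $\pm2B^2/\theta$. From a finite $\theta$-net of $\mathcal M$ in the supremum norm, select the first element $\tilde m$ such that, for all admissible $Q$,

$$\sum_{i\le n_0:\,X_i\in Q}\psi^*(Y_i-\tilde m(X_i)-2\theta)<0<\sum_{i\le n_0:\,X_i\in Q}\psi^*(Y_i-\tilde m(X_i)+2\theta). \tag{3}$$

Set $\tilde m=0$ if there is none. When $\gamma=1$ we stop here and take $\hat m_1=\tilde m_1$.

When $\gamma>1$ we add a Newton correction. Let $V_l$ be the space of piecewise polynomials of degree less than $\max\{r,s\}$ on the dyadic intervals of length $2^{-l}$. Choose an orthonormal basis in which level $0$ spans $V_0$ and contains the constant, and level $l\ge1$ spans $V_l\ominus V_{l-1}$. The squares of the elements of level $l$ sum to at most $C2^l$.

Take a dyadic bandwidth $h$ with $n^{-1/(2r+1)}/\log n\le h\le n^{-1/(2r+1)}$, and an integer $L$ with $2^L\asymp n^{1-3\eta}$. Let the vector $\Phi(x)$ list the constant, the nonconstant elements in $x_1$ up to level $\log_2(1/h)$, and those in each other coordinate up to level $L$. With $\tilde\varepsilon=Y-\tilde m(X)$, define

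$$g_l=\max\{\delta,\,2^ln^{2\eta-1}\},\qquad W_l=\frac{\psi(\tilde\varepsilon+g_l)-\psi(\tilde\varepsilon-g_l)}{2g_l}.$$

Let $\Psi$ be $\Phi(X)$ with every entry of level $l$ multiplied by $W_l$. Thus the slope of the score is measured more coarsely for basis functions that see fewer observations.

Number the unused observations $1,\dots,n_1$, where $n_1=n-n_0$. With $\alpha=n^{\eta-1}$ and $v_0=0$, compute

$$v_i=v_{i-1}+\alpha\Phi(X_i)\{\psi(\tilde\varepsilon_i)-\Psi_i'v_{i-1}\}. \tag{4}$$

As in Polyak and Juditsky (1992), we average the iterates: let $\bar v$ be the mean of $v_i$ over $n_0<i\le n_1$. Then $\hat m_1$ is $\tilde m_1$ plus the centered $x_1$-component of $\bar v'\Phi$, truncated to $[-2B,2B]$. Neither step uses the covariate density.

## 3. ASYMPTOTICS

Write $\lambda_x(t)=E[\psi(\varepsilon+t)\mid X=x]$.

**Assumption A.**

(a) $X$ has a density $f$ with $1/B\le f\le B$ on $[0,1]^d$.

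(b) $m\in\mathcal M$.

(c) For all $x$ and $|t|\le1$, we have $t\lambda_x(t)\ge t^2/B$ and $E[\psi^2(\varepsilon+t)\mid X=x]\le B$.

(d) For all $x$, the distribution function of $\varepsilon$ given $X=x$ lies in $\mathcal H^\nu(B)$. For $\nu=0$ this condition is void.

Condition (c) says that the conditional expected loss is minimized at $m(x)$ and has positive curvature there. In (d), $\nu=0$ permits atoms, $\nu=1$ means a bounded density, and $\nu=2$ means a bounded Lipschitz density.

Fix any $f$ satisfying (a), and let

$$R_n=\inf_{\hat T}\ \sup\ \big\{E(\hat T-m_1(x_0))^2\big\}^{1/2}.$$

The supremum is over all distributions with this $f$ that satisfy Assumption A, so $\hat T$ may depend on $f$. The lower bounds require $B\ge B_0$, where $B_0$ depends only on $\psi$ and $\nu$.

### 3.1. The Exceptional Losses

Call $\psi$ *exceptional* if $\psi(u)=a_0+a_1u$ or $\psi(u)=a_0+a_1e^{a_2u}$ for some constants.

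**THEOREM 1.** *Let $d\ge2$, $r,s>0$, $\nu\ge0$, and $B\ge B_0$.*

*(a) If $\psi$ is exceptional, then $R_n\asymp n^{-r/(2r+1)}$.*

*(b) If $\psi$ is not exceptional, then $R_n\ge n^{-2s-o(1)}$. If in addition $d\ge3$, then $R_n\ge n^{-s-o(1)}$.*

*Hence the one-dimensional rate is attainable for every $s>0$ if and only if $\psi$ is exceptional.*

The exceptional scores are those for which $1,\psi,\psi'$ are linearly dependent. For them the restriction $\lambda_x(0)=0$ determines the slope $\lambda_x'(0)$. For every other loss the slope is an unknown function of all $d$ covariates, and it can be correlated with the errors made in the other components.

### 3.2. The Minimax Exponent

**Assumption B.** The function $\psi$ is infinitely differentiable outside a finite set. At each point $u_0$ of this set there is a nonpolynomial function

$$H(u)=|u|^{\kappa(u_0)}\big(c_+1\{u>0\}+c_-1\{u<0\}\big),\qquad \kappa(u_0)\ge0,$$

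such that $\psi(u_0+u)-H(u)$ agrees, for small $u\ne0$, with an infinitely differentiable function. Here "nonpolynomial" disregards the value at zero. Outside a bounded set, $|\psi'|+|\psi''|\le C(1+|\psi|)$.

Let $\kappa=\min\kappa(u_0)$, with $\kappa=\infty$ if $\psi$ is smooth. Quantile losses have $\kappa=0$. Huber's loss and the asymmetric expectile losses have $\kappa=1$. The $L_q$ loss has $\kappa=q-1$ unless $q$ is an even integer.

**THEOREM 2.** *Suppose that Assumption B holds, that $\psi$ is not exceptional, and that $B\ge B_0$. Define $\rho$ and $\gamma$ by (2).*

*(a) For all sufficiently small $\eta$, the root mean squared error of $\hat m_1(x_0)$ is $O(n^{-\rho+C\eta})$, uniformly under Assumption A. The constant $C$ in the exponent does not depend on $\eta$.*

*(b) If $d\ge3$, then $R_n=n^{-\rho+o(1)}$. The same holds for $d=2$ whenever one of the first two terms in (2) attains the minimum, and in particular whenever $s\ge1/2$ or $\gamma=1$.*

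Since (a) does not use $f$, knowledge of the design does not improve the exponent in (b). For the $L_q$ losses, $\gamma$ takes the following values.

| | $1\le q<2$ | $q=2$ | $2<q<3$ | $q\ge3$ |
|---|---|---|---|---|
| No density assumed ($\nu=0$) | $1$ | exceptional | $q-1$ | $2$ |
| Bounded density ($\nu=1$) | $q$ | exceptional | $2$ | $2$ |

When $\gamma=1$, the component of interest inherits the exponent of the roughest component. This happens for the median even with bounded error densities.

For example, let $r=2$ and $s=1$. With bounded densities the exponent is $\min\{2/5,q/3\}$. With $\nu=0$ it is $1/3$ for all $q<2$, jumps to $2/5$ at $q=2$, and falls back to $(q-1)/3$ for $2<q\le11/5$.

With $s=1$ and bounded densities, the one-dimensional exponent is attained for every $r$ exactly when $q\ge3/2$. This is the critical value in Linton (2001), although the mechanism is different.

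### 3.3. Asymptotic Normality

When $\gamma>1$, the slope $w(x)=\lambda_x'(0)$ exists and is bounded above and below. Let $\pi_n$ be supported on the dyadic interval of length $h$ containing $x_0$, and be a polynomial of degree less than $\max\{r,s\}$ there. It is determined by requiring $E[w(X)\pi_n(X_1)u(X_1)]=u(x_0)$ for every polynomial $u$ of that degree.

**THEOREM 3.** *Suppose that Assumptions A and B hold, that $\gamma>1$, and that $\min\{\gamma s/(2s+1),s\}>r/(2r+1)$. For sufficiently small $\eta$, the root mean squared error of $\hat m_1(x_0)$ is $O(h^r+(nh)^{-1/2})$ uniformly, and*

$$\hat m_1(x_0)-m_1(x_0)=\frac1n\sum_{i=1}^n\pi_n(X_{1i})\psi(\varepsilon_i)+O_p(h^r)+o_p((nh)^{-1/2}). \tag{5}$$

*Suppose also that $nh^{2r+1}\to0$, that $E[\psi^2(\varepsilon)\mid X]$ is bounded away from zero, and that a conditional absolute moment of $\psi(\varepsilon)$ of some order above two is bounded. Then, with $s_n^2=E[\pi_n^2(X_1)\psi^2(\varepsilon)]/n$,*

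$$\{\hat m_1(x_0)-m_1(x_0)\}/s_n\to N(0,1)\quad\text{in distribution.}$$

The sum in (5) is the usual linearization of the local polynomial fit that one would compute on the same interval if $m_2,\dots,m_d$ were known.

## 4. CONCLUSION

Under Assumption A, insensitivity to the smoothness of the other components is a property of the arithmetic and exponential means alone. For the other losses covered by Assumption B and $d\ge3$, formula (2) gives the exact exponent, and its dependence on $q$ binds every estimator.

The results have limits. Outside Theorems 1(a) and 3 we do not determine the factor $n^{o(1)}$. For $d=2$ we do not determine the exponent when the third term in (2) is strictly the smallest. The lower bounds use error distributions that change rapidly with $x$, and they do not apply when $\varepsilon$ is independent of $X$. Finally, the estimator uses the smoothness constants, and its first step is not designed for computation.

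## APPENDIX

Throughout, $\eta$ is small and $n$ is large. Multiplicative constants may depend on $\eta$, but constants multiplying $\eta$ in an exponent do not. Symbols introduced within a proof are local to it.

All lower bounds use the following fact (Tsybakov, 2009, Ch. 2). Suppose that $m_1(x_0)$ is constant under each of two priors on the model, and that the two values differ by $\Delta$. If the total variation distance between the resulting laws of the sample stays bounded away from one, then $R_n\ge c\Delta$.

Let $\varphi(x_1)=\cos2\pi(x_1-x_0)$. Let $\Theta\ge0$ be smooth and supported in $[-1/4,5/4]$, with $\Theta\ge1/2$ on $[0,1]$ and $\sum_{k\in\mathbb Z}\Theta(\cdot-k)=1$. If $|a_k|\le a$ and $b\le1$, then $\sum_ka_k\Theta(x/b-k)$ lies in $\mathcal H^s(Cab^{-s})$.

**A family of error distributions.** Write $\Lambda[p](\mu)=\int\psi(y-\mu)p(y)\,dy$. For smooth compactly supported $p$ this function is smooth. Its $k$th derivative at zero is $(-1)^k\langle\psi^{(k)},p\rangle$, where $\psi^{(k)}$ is a distributional derivative.

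If $\psi$ is not exceptional, then $1,\psi,\psi'$ are linearly independent on some bounded interval. Otherwise the spaces of linear relations on growing intervals would be nested nonzero subspaces of $\mathbb R^3$. One relation would then hold on the whole line, and its nonconstant solutions are exceptional.

Take a bounded open interval $I$ on which $\psi$ takes both signs. Enlarge it so that the independence just noted holds on $I$ if $\psi$ is not exceptional, and so that $I$ contains the singular points under Assumption B. Choose a smooth compactly supported density $p_0$, positive on $I$, with $\Lambda[p_0](0)=0$. Then $\Lambda[p_0]'(0)<0$. In the lower bounds we rescale $\psi$ to make this derivative $-1$, which affects only $B_0$.

Choose $p_1\in C_c^\infty(I)$ with $\int p_1=0$ and $\Lambda[p_1](0)=1$. If $\psi$ is not exceptional, also choose $p_2\in C_c^\infty(I)$ with $\int p_2=\Lambda[p_2](0)=0$ and $\Lambda[p_2]'(0)=-1$. Put

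$$F=-\Lambda[p_0]/\Lambda[p_1],\qquad G=-\Lambda[p_2]/\Lambda[p_1].$$

These functions are smooth near zero, with $F(0)=G(0)=0$ and $F'(0)=G'(0)=1$. The density $p=p_0+ap_2+cp_1$ satisfies $\Lambda[p](\mu)=0$ exactly when

$$c=F(\mu)+aG(\mu). \tag{A.1}$$

If $p\ge p_0/2$, $\Lambda[p](\mu)=0$, and $\mu$ is small, monotonicity of $\psi$ gives

$$|\Lambda[p](\mu-t)|\ge\tfrac12|\Lambda[p_0](\mu-t)-\Lambda[p_0](\mu)|\ge c'|t|\qquad(|t|\le1).$$

Hence, for small $a$ and $\mu$, a response with density $p$ satisfying (A.1) has an error $Y-\mu$ that obeys A(c) and A(d) for $B\ge B_0$.

Take $a=0$ and $m_2=\cdots=m_d=0$. Compare $m_1=0$ with a mean zero bump at $x_0$ of width $b=n^{-1/(2r+1)}$ and height $c'b^r$. The chi-squared divergence per observation is at most $Cc'^2/n$. Therefore, for every $\psi$,

$$R_n\ge cn^{-r/(2r+1)}. \tag{A.2}$$

The first lemma shows that a small violation of (A.1) can be hidden in $m_2$. Put $\vartheta_n=n^{-(2+\eta)s}/\log n$.

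**LEMMA 1.** *Suppose that $\psi$ is not exceptional. Let $\mu(x)$ belong to the class $\mathcal M$ with radius $B/2$, and let $a(x)$ and $c(x)$ be measurable. Suppose that, uniformly in $x$,*

$$\mu=o(1),\qquad a=o(1),\qquad c-F(\mu)-aG(\mu)=o(\vartheta_n).$$

*Then the law of a sample with conditional density $p_0+a(x)p_2+c(x)p_1$ is within $Cn^{-\eta}$, in total variation, of a mixture of sample laws that satisfy Assumption A and have the same first component as $\mu$.*

**Proof.** Let $b=n^{-2-\eta}$ and $Z(x)=\sum_k\sigma_k\Theta(x_2/b-k)$, with independent uniform signs $\sigma_k$. Then $|Z|\le1$, $EZ=0$, and $EZ^2\ge1/4$. The function $m=\mu+\vartheta_nZ$ lies in $\mathcal M$. With expectations over the signs, set

$$a^*(x)=\frac{c-EF(m)-aEG(m)}{E[ZG(m)]}.$$

The numerator is $o(\vartheta_n)$ and the denominator is at least $\vartheta_n/8$, so $a^*=o(1)$.

Given the signs, let $Y$ have conditional density

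$$p_0+(a+a^*Z)p_2+\{F(m)+(a+a^*Z)G(m)\}p_1 .$$

This satisfies (A.1) with location $m$, and its average over the signs is $p_0+ap_2+cp_1$. Except with probability $Cn^2b$, the values $X_{2i}$ are more than $2b$ apart. The observations then involve disjoint sets of signs, and the two conditional laws of the responses coincide. ■

The next construction works at the much coarser scale $n^{-1-\eta}$, where observations do share hidden variables. Consider points $z=(x,u,v)\in[0,1]\times\mathbb R^2$. Write $\bar z$ for $z$ with $u$ and $v$ replaced by their fractional parts. A *scheme* consists of the following.

1. Two independent i.i.d. sequences of finitely valued labels indexed by $\mathbb Z$, one for $u$ and one for $v$. Their distributions have two specifications, with expectations $E_0$ and $E_1$. The probabilities are polynomials in a parameter $t\in[0,1]$.
2. A polynomial $w(z)$ in $t$ with constant term one. Its coefficients are fixed bounded functions of $\bar z$ and of the labels at sites $\lfloor u\rfloor+i$ and $\lfloor v\rfloor+i$, for $i$ in a finite set.
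3. A function $\mu(z)=\sum_aA_a(u-a)+\sum_aA_a^*(v-a)$. Each $A_a$ or $A_a^*$ is a smooth compactly supported function determined by the value of the corresponding label at site $a$.

Fix $K$. For a list $z_1,\dots,z_k$ with $k\le K$, and for $e\in\{0,1\}$, define the power series in $(t,\xi_1,\dots,\xi_k)$

$$M_e=E_e\prod_{i=1}^kw(z_i)\exp\{\xi_i\mu_e(z_i)\},\qquad \mu_e(z)=\mu(z)+e\,t^{2K}\varphi(x).$$

Group the integers $\lfloor u_i\rfloor$ into clusters by linking those at distance at most $R$, and do the same for the $\lfloor v_i\rfloor$. The *$R$-graph* of the list is the bipartite multigraph whose vertices are the clusters and whose $i$th edge joins the two clusters of $z_i$. Call the list *$R$-acyclic* if this graph is a forest. This property passes to sublists and to smaller $R$.

**LEMMA 2.** *For all integers $K$ and $D$ there are a scheme and an $R$ with the following property. On every $R$-acyclic list of length at most $K$, the series $M_0$ and $M_1$ have the same terms of degree at most $D$ in $t$ and total degree at most $D$ in $\xi$.*

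**Proof.** Index the terms by $(c,k,j)$, where $c\le D$ is the degree in $t$, $k\le K$ is the length of the list, and $j\le D$ is the degree in $\xi$. Order the indices lexicographically. The scheme $w=1$, $\mu=0$ matches all terms with $c<2K$.

Suppose that all terms before $(c,k,j)$ are matched, with $c\ge2K$. Let $\Delta$ be the term of $M_0-M_1$ with this index. We remove it without disturbing the earlier ones.

*Step 1: the form of $\Delta$.* Enlarge $R$ so that different clusters involve disjoint labels. If the $R$-graph is a disconnected forest, $M_e$ factors over shorter lists, and so $\Delta=0$.

Otherwise the graph is a tree. Its *pattern* is the tree with its numbered edges, together with the offsets $o_i$ and $o_i^*$ of $\lfloor u_i\rfloor$ and $\lfloor v_i\rfloor$ from the least members of their clusters. There are finitely many patterns. On each one, summing over the label values expresses $\Delta$ as a finite sum of products $\prod_if_i(\bar z_i)$, with bounded $f_i$, times monomials of degree $j$ in $\xi$.

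For a vertex $\tau$, put $\xi(\tau)=\sum_{i\ni\tau}\xi_i$, the sum over the incident edges. On a tree these sums span all linear forms in $\xi$, as one sees by removing leaves. Hence, on $R$-acyclic lists, $\Delta$ is a finite sum of terms

$$1\{\text{the pattern is }\mathcal P\}\prod_{i=1}^kf_i(\bar z_i)\prod_\tau\xi(\tau)^{j_\tau},\qquad\sum_\tau j_\tau=j. \tag{A.3}$$

*Step 2: new labels for one term.* For each vertex $\tau$ of $\mathcal P$ and each site $a$ on its side, introduce an independent label. It consists of an integer $\alpha_{\tau a}\in\{0,\dots,j_\tau\}$ and signs $\sigma_{\tau ai}$, $i\ni\tau$, with probabilities

$$2^{-\deg\tau-j_\tau}\binom{j_\tau}{\alpha}\Big\{1+\beta_\tau(-1)^{j_\tau-\alpha}\prod_{i\ni\tau}\sigma_i\Big\}.$$

Take $\beta_\tau=1$, except at one vertex $\tau_0$, where $\beta_{\tau_0}=e\,t^{c-k}$. For a set $O$ of edges at $\tau$,

$$E_e\Big[\exp(\alpha y)\prod_{i\in O}\sigma_i\Big]=\begin{cases}\{(\exp y+1)/2\}^{j_\tau}&\text{if }O\text{ is empty},\\ \beta_\tau\{(\exp y-1)/2\}^{j_\tau}&\text{if }O\text{ contains all edges at }\tau,\\0&\text{otherwise.}\end{cases} \tag{A.4}$$

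Let edge $i$ join $\tau(i)$ on the $u$ side to $\tau^*(i)$ on the $v$ side. Let $\chi$ be smooth, compactly supported, and equal to one on $[0,KR+1]$. Define

$$w^+(z)=1+t\sum_{i=1}^kf_i(\bar z)\,\sigma_{\tau(i),\lfloor u\rfloor-o_i,i}\;\sigma_{\tau^*(i),\lfloor v\rfloor-o_i^*,i},$$

$$\mu^+(z)=\sum_{\tau\text{ on the }u\text{ side}}\sum_a\alpha_{\tau a}\chi(u-a)+\sum_{\tau\text{ on the }v\text{ side}}\sum_a\alpha_{\tau a}\chi(v-a).$$

Let $M_e^+=E_e\prod_lw^+(z_l)\exp\{\xi_l\mu^+(z_l)\}$.

*Step 3: the leading term of $M_1^+-M_0^+$.* Expand the product of the $w^+$. Each resulting term assigns a type $i\in\{1,\dots,k\}$ to some of the points, with one factor $t$ for each such point. By (A.4), the term vanishes unless in each label either no sign or every sign occurs to an odd power. Call a label of the second kind *full*.

Only terms with a full label of $\tau_0$ contribute to $M_1^+-M_0^+$. Those with two or more have degree at least $2(c-k)+2>c$ in $t$.

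Suppose that there is exactly one. The number of points of type $i$ has the same parity as the number of full labels at either end of edge $i$. Because the tree is connected, all these numbers are odd. The term therefore uses at least $k$ points and has degree at least $c$ in $t$. It follows that $M_1^+-M_0^+$ is divisible by $t^c$, and by $t^{c+1}$ on lists shorter than $k$.

On a list of length $k$, a term of degree $c$ uses each type once. The points assigned to the edges at $\tau$ then have the offsets of $\mathcal P$ from a common site $a_\tau$. By (A.4), the term has no part of degree less than $j$ in $\xi$.

Now suppose that the list is $R'$-acyclic, where $R'>R$ also exceeds the diameter of the support of $\chi$ by at least two. Distinct vertices of $\mathcal P$ must give distinct $R'$-clusters, since identifying vertices of a tree creates a cycle. So the list, reordered by type, has pattern $\mathcal P$, and the coefficient of $\alpha_{\tau a_\tau}$ in the exponent is $\xi(\tau)$. Conversely, every reordering with pattern $\mathcal P$ gives such a term.

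Thus the term of $M_1^+-M_0^+$ with index $(c,k,j)$ is $2^{-j}$ times the sum of (A.3) over all reorderings of the pairs $(z_i,\xi_i)$.

*Step 4: cancellation.* Carry out Step 2 independently for every term (A.3), with $f_1$ multiplied by $2^j/k!$. Multiply $w$ by all the $w^+$ and add all the $\mu^+$ to $\mu$. The result is a scheme, for which the difference of the two series is

$$(M_0-M_1)\prod M_0^+-M_1\Big(\prod M_1^+-\prod M_0^+\Big).$$

All the series $M_e$ and $M_e^+$ have constant term one. On $R'$-acyclic lists the earlier terms therefore still vanish. Since $\Delta$ is symmetric under reordering, the term with index $(c,k,j)$ is $\Delta-\Delta=0$. There are finitely many indices, so the induction ends. ■

**Proof of Theorem 1.**

*Case of an exceptional $\psi$.* Since $\psi$ is continuous, $E[\psi(\varepsilon)\mid X]=0$. Put $Y^*=\psi(Y)/a_1$ in the linear case and $Y^*=e^{a_2Y}$ in the exponential case. Then $Y^*$ has a bounded conditional second moment.

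The function $\int E[Y^*\mid X=x]\,dx_2\cdots dx_d$ equals $m_1(x_1)$ plus a constant in the first case. In the second it equals $e^{a_2m_1(x_1)}$ times a constant bounded away from zero and infinity. Estimate it by

$$n^{-1}\sum_i\mathcal K_h(x_1,X_{1i})Y_i^*/f(X_i),$$

where $\mathcal K_h$ is the kernel of the projection on $V_{\log_2(1/h)}$ and $h\asymp n^{-1/(2r+1)}$. Uniformly in $x_1$, the bias is $O(h^r)$ and the variance is $O(1/(nh))$. In the second case, truncate to the known range, take logarithms, and divide by $a_2$. Subtracting the integral over $x_1$ gives the upper bound. The lower bound is (A.2).

*Case of a nonexceptional $\psi$, $d\ge2$.* Apply Lemma 1 with $a=c=0$ and $\mu=\vartheta_n\varphi(x_1)/\log n$. The sample law in that lemma belongs to the model with $m=0$. Hence $R_n\ge c\vartheta_n/\log n$ for every $\eta>0$.

*Case of a nonexceptional $\psi$, $d\ge3$.* Take $K>1/\eta$ and $t=n^{-\eta/(2K)}$. Choose $D\ge K$ with $nt^D\to0$, and use the scheme of Lemma 2. Put

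$$b=n^{-1-\eta},\qquad\epsilon=b^s/\log n,\qquad z=(x_1,x_2/b,x_3/b).$$

Under hypothesis $e$, draw the labels according to $E_e$ and give $Y$ the conditional density

$$p_0+\{w(z)-1\}p_2+\epsilon\,w(z)\mu_e(z)\,p_1. \tag{A.5}$$

The function $\epsilon\mu_e$ is additive, and the Hölder norms of its components tend to zero. With this location, (A.1) fails by $O(\epsilon^2)=o(\vartheta_n)$, uniformly in the labels. By Lemma 1, the law of the sample is within $o(1)$ of a mixture over the model with $m_1=e\,\epsilon t^{2K}\varphi$.

Consider the $R$-graph of the whole sample. A component with more than $K$ edges requires $K+1$ observations joined by a spanning tree of coincidences, each within distance $Cb$ in $x_2$ or $x_3$. This has probability $O(n^{K+1}b^K)=o(1)$. If there is no such component, a cycle has length $2l\le K$, and its $2l$ observations form $l$ disjoint close pairs in each of the two coordinates. This has probability $O((nb)^{2l})=o(1)$.

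Condition on a design for which neither event occurs. The responses in different components are independent under each hypothesis. Within a component, divide (A.5) by $p_0$ and multiply over the observations. The result is a combination, with bounded coefficients, of products

$$\prod_{i\in S}w(z_i)\prod_{i\in S'}\mu_e(z_i),\qquad S'\subseteq S.$$

By Lemma 2 their expectations under the two hypotheses differ by $O(t^{D+1})$. The total variation distance is therefore $O(nt^{D+1})+o(1)=o(1)$. We conclude that $R_n\ge c\epsilon t^{2K}\ge n^{-s-C\eta}$. ■

We need two more lemmas for Theorem 2. The first uses no upper bound on the curvature of the expected loss.

**LEMMA 3.** *Under Assumption A, $\|\tilde m-m\|_\infty\le C\theta$ with probability at least $1-n^{-2}$.*

**Proof.** The variable $1\{X\in Q\}\psi^*(\varepsilon+\theta)$ has mean at least $P(X\in Q)\theta/(2B)$ and second moment at most $BP(X\in Q)$. It is bounded by $2B^2/\theta$. By Bernstein's inequality, its sum over $n_0$ observations is positive except with probability $\exp(-cn_0|Q|\theta^2)$.

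For admissible $Q$ this probability is at most $\exp(-ck(Q)n^\eta/\log n)$, and at most $(Cn^4)^k$ sets have $k(Q)=k$. The same argument applies to $\psi^*(\varepsilon-\theta)$. So, with the stated probability,

$$\sum_{X_i\in Q}\psi^*(\varepsilon_i-\theta)<0<\sum_{X_i\in Q}\psi^*(\varepsilon_i+\theta)\quad\text{for all admissible }Q.$$

By monotonicity, any net element within $\theta$ of $m$ then satisfies (3). Also by monotonicity, there is no admissible set on which $m-\tilde m\ge3\theta$ throughout, or $m-\tilde m\le-3\theta$ throughout.

Approximate each $m_j-\tilde m_j$ within $\theta$ by a function $P_j$ that is a polynomial of bounded degree on each of $J$ equal bins. Put $P=\sum_jP_j$ and $t_0=(d+3)\theta$. Then

$$\text{no admissible set has }P\ge t_0\text{ throughout, or }P\le-t_0\text{ throughout.} \tag{A.6}$$

Let $c_j$ be a median of $P_j$ under Lebesgue measure. The set $\{P_j\ge c_j\}$ consists of at most $CJ$ intervals, and shrinking them to the grid loses measure $O(1/n)$. The product of the shrunken sets is admissible. The same holds with the inequalities reversed, so $|\sum_jc_j|\le t_0$.

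Let $N(t)$ count the pairs consisting of an index $j$ and a bin on which $|P_j-c_j|$ exceeds $t$ somewhere. Suppose that $N(t')>0$. By Markov's inequality for polynomials, there are an index $j$ and a sign, say positive, with the following property: at least $N(t')/(2d)$ bins contain a grid interval of length at least $c/J$ on which $P_j-c_j>t'/2$. Let $Q_j$ be the union of these intervals. We complete it to a product set in two ways.

First take $t'=4t_0$, and use the shrunken sets $\{P_i\ge c_i\}$ as the other factors. Then $P\ge t_0$ on $Q$, $k(Q)\le CJ$, and $|Q|\ge cN(t')/J$. By (A.6), $N(4t_0)\le CJn^{-\eta}$.

Next take $t\ge4t_0$ and $t'=2dt$. For $i\ne j$, use the union of the bins on which $|P_i-c_i|\le t$. It has measure at least $1/2$ and consists of at most $N(t)+1$ intervals. On the product, $P\ge dt-(d-1)t-t_0\ge t_0$. By (A.6),

$$N(2dt)\le Cn^{-\eta}\{N(t)+1\}.$$

After $\lceil1/\eta\rceil+1$ iterations the count is less than one. ■

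**LEMMA 4.** *Fix integers $M$ and $K'$. There are an integer $N=O((\log n)^C)$ and real numbers $\omega_{il}$, for $i\ge0$ and $1\le l\le M$, with the following property. Let $\sigma_a$, $a\in\mathbb Z$, be independent uniform signs, and let*

$$D_i=\sum_{a:\,2a\le i\le2a+2N}\sigma_a .$$

*Let $\Xi$ be a product of at most $K'$ of the variables $D_i/(N+1)$. Let $(k_{il})$ be an integer array with $\sum|k_{il}|\le K'$ whose $j$th row is nonzero. Given the signs with $2a\notin[j-2NK',j]$, the conditional expectation of*

$$\Xi\exp\Big(\sqrt{-1}\,\pi\sum_{i,l}k_{il}\omega_{il}D_i\Big)$$

*has modulus at most $\exp(-c\log^2n)$.*

**Proof.** We first choose the frequencies so that

$$\operatorname{dist}\Big(\sum k_{il}\omega_{il},\mathbb Z\Big)\ge c_0T^{-K'-2} \tag{A.7}$$

for every nonzero array with $\sum|k_{il}|\le K'$ that is supported on $T$ consecutive rows. Choose them one at a time, in lexicographic order. For each $T$, at most $(2MT+1)^{K'}$ such arrays have their last nonzero entry at the current position. Each excludes a subset of $[0,1]$ of measure $2c_0T^{-K'-2}$. For small $c_0$ the total excluded measure is less than one.

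Put $T_0=\lceil\log n\rceil$, $T_{u+1}=T_u^{2K'+6}$, and $N=T_{K'}$. Starting at $j$, move left through the nonzero rows as long as the gaps are at most $2N$. We reach a nonzero row $i_1\ge j-2N(K'-1)$ with no nonzero row in $[i_1-2N,i_1)$. Moreover, one of the $K'$ ranges $[i_1+T_u,i_1+T_{u+1})$, $0\le u<K'$, contains no nonzero row.

At least $T_{u+1}/4$ values of $a$ have $2a+2N$ in that range. None of these signs is conditioned on. The coefficient of each in the phase is $\pi y$, where

$$y=\sum_{i_1\le i<i_1+T_u}\sum_lk_{il}\omega_{il}.$$

Expand $\Xi$ into products of at most $K'$ signs. The absolute values of the coefficients sum to at most one. For each product the expectation factors over the signs, and at least $T_{u+1}/4-K'$ of the factors equal $\cos\pi y$. Now use (A.7) and $|\cos\pi y|\le\exp\{-4\operatorname{dist}(y,\mathbb Z)^2\}$. The product is at most $\exp(-cT_u^2)$. ■

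**Proof of Theorem 2(a).**

*Case $\gamma=1$.* Here $\rho=r_*/(2r_*+1)$, and Lemma 3 gives the result.

*Case $\gamma>1$.* Put $\gamma'=\gamma-\eta\in(1,2)$. Condition on a first step for which the bound of Lemma 3 holds. The complementary event contributes $O(n^{-2})$ to the mean squared error. Write $\Delta=m-\tilde m$, so that $\|\Delta\|_\infty\le\delta$.

*Step 1: smoothness of $\lambda_x$.* Split $\psi$ into smoothly cut-off copies of its singular parts $H$ of degree less than two, and a remainder. By A(c) and Assumption B, the remainder contributes $O(g^2)$ to a second difference of $\lambda_x$ with step $g$.

The second difference of a singular part has bounded support and integrates to zero. At distance $u$ from the singular point it is at most $Cg^2(u+g)^{\kappa-2}$. If $\nu\le1$, sum over dyadic ranges of $u$, using that an interval of length $u$ has probability at most $Bu^\nu$. If $\nu>1$, first subtract from the density its value at the singular point. In both cases the contribution is $O(g^{\gamma'})$.

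Since $\lambda_x$ is monotone, it is therefore continuous on $[-1/2,1/2]$, and $\lambda_x(0)=0$. A bounded continuous function whose second differences are $O(g^{\gamma'})$, with $1<\gamma'<2$, belongs to $\mathcal H^{\gamma'}(C)$ (DeVore and Lorentz, 1993, Ch. 2). Thus $c\le w\le C$. With $w_l(x)=E[W_l\mid X=x]$,

$$|\lambda_x(\Delta)-w\Delta|\le C\delta^{\gamma'},\qquad|w_l-w|\le Cg_l^{\gamma'-1},\qquad E[W_l^2\mid X]\le C/g_l. \tag{A.8}$$

For the last bound, note that $W_l\ge0$ has bounded conditional mean. It is at most $C/g_l$ when $\varepsilon$ is in a bounded set, and at most $C\{1+|\psi(\varepsilon-1)|+|\psi(\varepsilon+1)|\}$ otherwise.

*Step 2: the population equation.* Identify a vector $u$ with the function $u'\Phi$, and let $u_{(l)}$ be its part of level $l$. Then $\|u\|$ is the $L_2$ norm of that function, and $\|u_{(l)}\|_\infty\le C\|u\|_\infty$. The matrix $\Gamma=E[\Phi\Psi']$ satisfies

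$$u'\Gamma v=E\Big[u\sum_lw_lv_{(l)}\Big].$$

There are $O(\log n)$ levels, and $g_l\le Cn^{-\eta}$. So $\Gamma$ is within $o(1)$ of $E[w\Phi\Phi']$ in operator norm. In particular, $u'\Gamma u\ge c\|u\|^2$ and $\|\Gamma\|\le C$.

We claim that, for every bounded function $b$,

$$\Gamma v=E[\Phi b]\quad\text{implies}\quad\|v\|_\infty\le C\|b\|_\infty. \tag{A.9}$$

Certainly $\|v\|\le C\|b\|_\infty$. Also $E[uwv]=E[ub^*]$ for all $u$, where $b^*=b-\sum_l(w_l-w)v_{(l)}$ satisfies $\|b^*\|_\infty\le\|b\|_\infty+o(1)\|v\|_\infty$.

Let $v^j$ be the centered $j$th component of $v$. Take $u=v^j1_A$, where $A$ is the finest dyadic interval in that coordinate on which $|v^j|$ is largest. The function $v-v^j$ does not depend on $x_j$. By A(a) and equivalence of norms for polynomials,

$$c|A|\,\|v^j\|_\infty^2\le E[wu^2]=E[ub^*]-E[uw(v-v^j)]\le C|A|\,\|v^j\|_\infty(\|b^*\|_\infty+\|v\|).$$

Sum the resulting bounds over $j$, and note that the constant part of $v$ is at most $\|v\|$. This proves (A.9).

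*Step 3: bias.* Let $v^\circ=\Gamma^{-1}E[\Phi\psi(\tilde\varepsilon)]$, and let $v^*$ be the Lebesgue projection of $\Delta$ on the span of $\Phi$. Then $\Gamma(v^\circ-v^*)=E[\Phi b]$, with

$$b=\{\lambda_x(\Delta)-w\Delta\}+w(\Delta-v^*)-\sum_l(w_l-w)v^*_{(l)}.$$

We have $\|\Delta-v^*\|_\infty\le C(h^r+2^{-Ls})$. A level with $g_l=\delta$ contributes $O(\delta^{\gamma'})$ to the last sum.

For small $\eta$, a level with $g_l>\delta$ contains no function of $x_1$ and has $2^{-ls}\le\delta$. It contributes at most $C2^{-ls}g_l^{\gamma'-1}$. This sequence is geometric in $l$. Its first term is $O(\delta^{\gamma'})$ and its last is $O(2^{-Ls})$. By (A.9),

$$\|v^\circ-\Delta\|_\infty\le Ch^r+C(\delta^{\gamma'}+2^{-Ls})\log n. \tag{A.10}$$

In particular, $\|v^\circ\|_\infty\le C\delta$. Put $\zeta=\psi(\tilde\varepsilon)-\Psi'v^\circ$. By (A.8),

$$E[\Phi\zeta]=0,\qquad E[(\Psi'v^\circ)^2\mid X]\le C\delta\log^2n,\qquad E[\zeta^2\mid X]\le C. \tag{A.11}$$

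*Step 4: variance.* Let $S=\sup_xE[\|\Psi\|^2\mid X=x]$. Then $S\le C\sum_l2^l/g_l$, so $\alpha S\to0$. With $A_i=I-\alpha\Phi_i\Psi_i'$, for any fixed $u$,

$$E\|A_i'u\|^2\le\|u\|^2-2\alpha u'\Gamma u+C\alpha^2S\|u\|^2\le(1-c\alpha)\|u\|^2. \tag{A.12}$$

Let $a$ be the vector for which $a'u=u^1(x_0)$, so that $\|a\|^2\asymp1/h$. Put $N=n_1-n_0$. By (4), $v_i-v^\circ=A_i(v_{i-1}-v^\circ)+\alpha\Phi_i\zeta_i$. Hence

$$a'(\bar v-v^\circ)=\sum_{k=1}^{n_1}U_k'\Phi_k\zeta_k-\frac1N\sum_{i=n_0+1}^{n_1}a'A_i\cdots A_1v^\circ, \tag{A.13}$$

where

$$U_k=\frac\alpha N\sum_{i=\max\{k,n_0+1\}}^{n_1}A_{k+1}'\cdots A_i'a .$$

By (A.12), the second term of (A.13) is smaller in $L_2$ than any power of $1/n$, and $E\|U_k\|^2\le C\|a\|^2/N^2$. The vector $U_k$ depends only on observations after the $k$th. By (A.11), the summands of the first term are uncorrelated, and its second moment is at most $C/(nh)$. Together with (A.10), this proves (a). ■

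**Proof of Theorem 2(b).** The first term of (2) is covered by (A.2), and the third by Theorem 1(b). If $\gamma=2$, the middle term is at least $\min\{s,1/2\}$ and is redundant for $d\ge3$. For $d=2$ it can then attain the minimum only if the first term does.

It remains to prove $R_n\ge n^{-\gamma s/(2s+1)-C\eta}$ when $d\ge2$ and $\kappa+\nu<2$. We put a fine ripple in the error density, whose effect on the location depends on the unobserved fine position of $m_2$. We then arrange for a change in the distribution of that position to imitate a change in $m_1$.

*Step 1: the regression functions.* Fix integers $D,K\ge4/\eta$. Let $M$ be the number of monomials of degree at most $D$ in four variables. Take $N$, $\omega_{jl}$, and $D_j$ from Lemma 4, for a constant $K'$ that depends only on $D$ and $K$ and is specified in Step 5. Put

$$b=n^{-(1+4\eta)/(2s+1)},\quad g=\frac{b^s}{N\log n},\quad\bar g=gn^\eta,\quad v=g^\gamma n^{-4\eta},\quad A=vg^{-1-\kappa}.$$

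Under hypothesis $e\in\{0,1\}$, let

$$m_1=e\,n^{-\eta}v\varphi,\qquad m_2(x_2)=g\sum_jD_j\Theta(x_2/b-j),$$

and let the other components vanish. Then $m\in\mathcal M$.

Call $\{jb\le x_2<(j+1)b\}$ cell $j$. The parity of $D_j$ is not random, and $|D_{j+1}-D_j|=1$. So $|m(x)/g-D_j|\le3/4$ on cell $j$. Write

$$\mathbf d_j=(D_{j-1},D_j,D_{j+1})/(N+1),\qquad V_{jl}=\cos(\pi\omega_{jl}D_j).$$

On cell $j$, let $\phi_1(x),\dots,\phi_M(x)$ be the monomials of degree at most $D$ in $\varphi(x_1)$ and the three functions $\Theta(x_2/b-i)$, $|i-j|\le1$.

*Step 2: the error distributions.* Let $u_0$ be a singular point of degree $\kappa$, with singular part $H$. Let $\chi$ be smooth, supported in $[-1,1]$, and equal to one on $[-3/4,3/4]$. There is a smooth function $T$ with

$$\int H(y-\mu)T(y)\,dy=\chi(\mu),\qquad|T^{(k)}(y)|\le C_k(1+|y|)^{-2-\kappa}. \tag{A.14}$$

To see this, note that the Fourier transform of $H$ is a constant times $|\xi|^{-1-\kappa}$ on each open half-line. The two constants are complex conjugates, and they are nonzero because $H$ is not a polynomial. Decompose $\chi=\sum_{l\in\mathbb Z}\chi_l$ smoothly into frequencies $|\xi|\asymp2^l$. Division of Fourier transforms solves the equation for $\chi_l$ by a function $T_l$ with

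$$|T_l^{(k)}(y)|\le C_{k,k'}2^{l(2+\kappa)}(1+2^l)^{-k'}(1+2^l|y|)^{-k'}\quad\text{for all }k'.$$

Summation and dominated convergence give (A.14).

Because $\psi$ is not smooth on $I$, it solves no linear differential equation with constant coefficients there. Thus $1,\psi,\dots,\psi^{(D)}$ are linearly independent on $I$. We can therefore prescribe $\int p$ and the Taylor coefficients of $\Lambda[p]$ through order $D$, with $p$ in a fixed finite-dimensional subspace of $C_c^\infty(I)$. In particular, we now choose $p_1$ with $\int p_1=0$ and $\Lambda[p_1](\mu)=1+O(|\mu|^{D+1})$.

With $k$ ranging over the possible values of $D_j$, which are two apart, put

$$U_{jl}(y)=A\sum_k\cos(\pi\omega_{jl}k)\,T\Big(\frac{y-u_0}g-k\Big).$$

Then $|U_{jl}^{(i)}(y)|\le CAg^{-i}(1+|y-u_0|/\bar g)^{-2-\kappa}$. Since $\gamma\ge\max\{1,\kappa+\nu\}$ and $\kappa<2$,

$$A\bar g\le Ag^{1-\nu}n^\eta\le n^{-3\eta},\qquad A\bar g^\kappa\le n^{-2\eta}. \tag{A.15}$$

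Let $\chi_0\ge0$ be a fixed smooth cutoff with small support in $I$, equal to one near $u_0$. For small $\mu$, the function $\chi_0(y)\psi(y-\mu)-H(y-u_0-\mu)$ is smooth, with derivatives of order $O((1+|y|)^\kappa)$. By (A.15), $\int(1+|y|)^\kappa|U_{jl}|=o(1)$. We can thus add to $\chi_0U_{jl}$ an element of size $o(1)$ from the fixed subspace, to obtain a function $R_{jl}$ with $\int R_{jl}=0$ and

$$\Lambda[R_{jl}](\mu)=v\sum_k\cos(\pi\omega_{jl}k)\chi(\mu/g-k)+O(|\mu|^{D+1}).$$

On cell $j$ this gives $\Lambda[R_{jl}](m(x))=vV_{jl}+O(n^{-3})$.

The ripple may be large in supremum norm. To keep the density positive, let

$$P(y)=C_1A\chi_0(y)\{1+(y-u_0)^2/\bar g^2\}^{-1-\kappa/2},$$

with $C_1$ so large that $P\ge\sum_l|\chi_0U_{jl}|$. Put

$$\bar p=\Big(1-\int P\Big)p_0+P-\Lambda[P](0)p_1,\qquad p_x=\bar p-\sum_l\phi_l(x)R_{jl}\quad\text{on cell }j.$$

These densities depend on neither the signs nor the hypothesis.

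We have $\Lambda[\bar p](0)=0$. For $k\ge1$ and $|\mu|\le\bar g$, differentiate $P$ in the term involving $H$, and differentiate $\psi-H(\cdot-u_0)$ in the rest of $\Lambda[P]$. By (A.15),

$$|\Lambda[\bar p]^{(k)}(\mu)|\le C+CA\bar g^{1+\kappa-k}\le C\bar g^{1-k}.$$

Hence $\Lambda[\bar p](m)=-\bar g\,\Pi(m/\bar g)+O(n^{-3})$, for a polynomial $\Pi$ of degree $D$ with bounded coefficients and $\Pi(0)=0$.

Give $Y$ the conditional density $p_x+c(x)p_1$, where $c(x)=-\Lambda[p_x](m(x))/\Lambda[p_1](m(x))$. Its location is exactly $m(x)$. Expanding $\Pi$ on cell $j$ gives

$$c(x)=b^s\sum_l\phi_l(x)Z_{jl}+O(n^{-3}),\qquad Z_{jl}=S_l(\mathbf d_j)+vb^{-s}\{V_{jl}+e\,n^{-\eta}S_l^*(\mathbf d_j)\}, \tag{A.16}$$

where $S_l$ and $S_l^*$ are polynomials of degree at most $D$ with bounded coefficients.

The conditional density has fixed compact support and is at least $p_0/2$, so A(c) holds. The primitives of $P$ and $\chi_0U_{jl}$ have Hölder norm of order $\nu$ at most $CAg^{1-\nu}n^\eta=o(1)$. So A(d) holds too.

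*Step 3: the likelihood.* Let $\ell_i=p_1(Y_i)/p_{X_i}(Y_i)$, which is bounded. Relative to the conditional densities $p_x$, the likelihood is $\{1+O(n^{-2})\}\prod_j\mathcal L_j(Z_j)$, where

$$\mathcal L_j(z)=\prod_{i\text{ in cell }j}\Big\{1+b^s\ell_i\sum_l\phi_l(X_i)z_l\Big\}.$$

Let $\Omega$ be the event that every cell has at most $2Bnb$ observations, and that $|b^s\sum_i\ell_i\phi_l(X_i)|\le n^{-\eta}$ in every cell and for every $l$. We have $E[\ell_i\mid X_i]=O(b^s)$ and $nb^{2s+1}=n^{-4\eta}$. By the inequalities of Bernstein and Hoeffding, $P(\Omega)\to1$ uniformly over the signs and the hypotheses.

For complex $y$ we have $|1+y|\le\exp(\operatorname{Re}y+|y|^2/2)$. So on $\Omega$, $|\mathcal L_j|\le C$ on the polydisc of radius $n^\eta$. Let $\mathcal T_j$ be the Taylor polynomial of $\mathcal L_j$ of degree $K$. Write $\|\cdot\|_*$ for the sum of the absolute coefficients of a polynomial, a submultiplicative norm. Cauchy's estimates give

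$$\|\mathcal T_j-1\|_*\le Cn^{-\eta},\qquad\mathcal L_j(Z_j)=\mathcal T_j(Z_j)\{1+O(n^{-3})\}. \tag{A.17}$$

*Step 4: the priors.* Let $V$ be the cosine of a uniform angle. There is a polynomial $\mathcal Q(V,y)$, of degree at most $K$ in each argument, with $\mathcal Q(V,0)=1$ and

$$E[\mathcal Q(V,y)u(V+y)]=Eu(V) \tag{A.18}$$

for every polynomial $u$ of degree at most $K$. Indeed, take $\mathcal Q(x,y)=\sum_{k\le K}u_k(x)Eu_k(V-y)$, where the $u_k$ are the orthonormal polynomials of $V$.

Under hypothesis 0 the signs are uniform. Under hypothesis 1 their distribution is reweighted in proportion to

$$\prod_{j,l}\mathcal Q(V_{jl},n^{-\eta}S_l^*(\mathbf d_j)),$$

which is positive.

Let $\mathcal F_j^e$ be $\mathcal T_j(Z_j)$ under hypothesis $e$, multiplied when $e=1$ by the weights belonging to cell $j$. It is a polynomial of bounded degree in $\mathbf d_j$ and the $V_{jl}$, with $\|\mathcal F_j^e-1\|_*\le Cn^{-\eta}$. There are fewer than $n$ cells. By (A.17), the unnormalized mixture likelihood on $\Omega$ is $\{1+o(1)\}E\prod_j\mathcal F_j^e$, with expectation over uniform signs.

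*Step 5: comparison.* Replace $\mathcal F_j^0$ by $\mathcal F_j^1$ one cell at a time. At cell $j$, condition on the signs as in Lemma 4. Only $O(N)$ factors depend on the remaining signs, and the other factors are positive constants. The product of these $O(N)$ factors is $1+o(1)$ both before and after the replacement.

Omit the $j$th factor from this product, and expand the rest in the differences $\mathcal F_i-1$. Terms containing more than $K$ differences sum to $O(n^{-3})$. The other terms form a polynomial of bounded degree and norm at most two, in which no $V_{jl}$ occurs.

Write $\mathcal F_j^1-\mathcal F_j^0$ as a trigonometric polynomial in the angles $\pi\omega_{jl}D_j$, with coefficients that are polynomials in $\mathbf d_j$. By (A.16) and (A.18), its constant Fourier coefficient is zero. Its product with the preceding polynomial is therefore a combination of the expressions in Lemma 4, with bounded total absolute coefficient. The degrees involved depend only on $D$ and $K$, and we take $K'$ larger than all of them.

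Each replacement thus changes the expectation by a factor $1+O(n^{-3})$. The two unnormalized mixture likelihoods have ratio $1+o(1)$, uniformly on $\Omega$. Since $\Omega$ has probability tending to one under both mixtures, the normalizing constant tends to one and the total variation distance tends to zero. Hence

$$R_n\ge cn^{-\eta}v\ge n^{-\gamma s/(2s+1)-C\eta}.\qquad■$$

**Proof of Theorem 3.** We use the notation of the proof of Theorem 2(a). Under the stated inequalities and for small $\eta$, the last term of (A.10) is $o(n^{-r/(2r+1)})$. Together with Step 4, this gives the bound on the root mean squared error.

To obtain (5) we simplify (A.13) by three replacements. Each costs $o((nh)^{-1/2})$ in $L_2$, because the summands of the difference are uncorrelated.

First replace $\zeta_k$ by $\psi(\varepsilon_k)$. Monotonicity gives $|\psi(\tilde\varepsilon)-\psi(\varepsilon)|\le2\delta W_0$. So (A.8) and (A.11) imply $E[\{\zeta-\psi(\varepsilon)\}^2\mid X]=o(1)$ uniformly.

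Next replace $U_k$ by $EU_k$. Let $u_i$ be a product of $i$ independent copies of $A_1'$ applied to $a$. Then

$$u_i-Eu_i=(I-\alpha\Gamma')(u_{i-1}-Eu_{i-1})+\alpha(\Gamma'-\Psi\Phi')u_{i-1},$$

and the two terms are orthogonal. By (A.12),

$$E\|u_i-Eu_i\|^2\le Ci\alpha^2S(1-c\alpha)^{i-1}\|a\|^2 .$$

Summing the square roots gives $E\|U_k-EU_k\|^2\le C\alpha S\|a\|^2/N^2$, and $\alpha S\to0$.

Finally replace $EU_k$ by $\pi_n/N$. For $n_0<k\le n_1-n_0$, we have $N\,EU_k=(\Gamma')^{-1}a+o(\|a\|)$. The other indices number $o(n)$ and are negligible. Since $\|\pi_n\|_\infty\le C/h$, A(a) gives

$$E[w\pi_nu]=u^1(x_0)+O(\|u\|)$$

for every $u$ in the span of $\Phi$. Hence $\Gamma'\pi_n=a+o(\|a\|)$, and so $(\Gamma')^{-1}a=\pi_n+o(\|a\|)$.

Since $N/n\to1$ and the first step uses $o(n)$ observations, (5) follows. Under the additional conditions $s_n^2\asymp1/(nh)$, and Lyapunov's central limit theorem applies. ■
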